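\documentclass[11pt]{article}
\usepackage[margin=1truein]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{indentfirst}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\def\X{\mathbb{X}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\normo}[1]{\left\lVert#1\right\rVert_*}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\begin{document}
\title{Best Constants in Seminorm Estimates for Discounted Markov Decision Processes and Hardness of Their Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
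\maketitle

\begin{abstract}
This paper examines how far the span-seminorm estimates of Feinberg and He for finite discounted Markov decision processes (MDPs) can be improved by using the whole transition law instead of its Dobrushin coefficient $\gamma.$ We consider constants that depend on the transition law and are valid for all rewards. We give a formula for the best relative Lipschitz constant of the value function on an interval of discount factors $[0,\beta].$ This constant lies between $\gamma$ and the Feinberg--He bound $\gamma/(1-\beta\gamma).$ We prove that it is NP-hard to distinguish the transition laws for which it equals the upper end from those for which it is within any prescribed distance of the lower end. Thus, unless $\mathrm{P}=\mathrm{NP},$ no bound computable in polynomial time has a better worst-case ratio to the best constant than the Feinberg--He bound. Under the same assumption, for each $n\ge3,$ the best constant that bounds the $n$-th derivatives of the objective functions of all deterministic policies cannot be approximated in polynomial time within any constant factor, even if each state has only two actions.
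\end{abstract}

\section{Introduction}

This paper concerns the dependence of finite discounted Markov decision processes (MDPs) on the discount factor. Feinberg and He \cite{FH} bounded increments of value functions and derivatives of objective functions by multiples of the norms, or of the span seminorms, of these functions themselves. Their multipliers do not depend on rewards. For norms, the Lipschitz multiplier is attained for every transition law by constant rewards; see \cite[Remark 4.2]{FH}. For seminorms, the multipliers depend on the transition law only through the Dobrushin coefficient $\gamma.$ This coefficient looks one step ahead, and it equals $1$ as soon as two states have actions with disjoint sets of successors. One may therefore expect that a closer look at the transition law yields much smaller multipliers. We identify the smallest ones, and we show that in the worst case no polynomial-time method improves the Lipschitz multiplier in \cite{FH}, unless $\mathrm{P}=\mathrm{NP}.$ All constants in this paper are required to be valid for all rewards. For given rewards and a given discount factor, the value function can of course be found by linear programming.

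Section~\ref{secp} introduces the notation and the tools. Section~\ref{secbest} describes the best constants for a fixed transition law. Theorem~\ref{exact} shows that changes of optimal policies never make the Lipschitz constant larger than it is for a single deterministic policy. Corollary~\ref{Lformula} gives a formula for the best relative Lipschitz constant $L(\beta)$ on $[0,\beta],$ from which
\[\gamma\le L(\beta)\le\frac{\gamma}{1-\beta\gamma}.\]
The upper bound is \cite[Theorem 4.3(b)]{FH}. Section~\ref{seclip} contains the main result, Theorem~\ref{hard}. For each rational $\gamma\in(0,1]$ and each $\epsilon\in(0,1),$ it is NP-hard to distinguish $L(\beta)=\gamma/(1-\beta\gamma)$ from $L(\beta)\le\gamma/(1-\epsilon).$ Corollary~\ref{threshold} concludes that, unless $\mathrm{P}=\mathrm{NP},$ the best polynomial-time approximation factor for $L(\beta)$ is exactly $1/(1-\beta\gamma),$ and the bound in \cite{FH} achieves it. The number of actions per state in Theorem~\ref{hard} depends on $\epsilon.$ Theorem~\ref{two} shows that, for $\gamma=1,$ two actions per state produce the same gap up to an absolute constant, and Theorem~\ref{limits} shows that neither $\epsilon$ nor this constant can be dropped. Section~\ref{secder} treats the estimates of derivatives in \cite[Theorem 3.4(b)]{FH}. For two actions per state and a fixed discount factor, the best constants for the first two derivatives can be approximated within constant factors by standard methods. Theorem~\ref{third} shows that from the third derivative on this is impossible, unless $\mathrm{P}=\mathrm{NP}.$

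The closest earlier result known to us is due to Tsitsiklis \cite{Tsi}, who proved that it is NP-hard to decide whether some deterministic policy has two recurrent classes. In our terms this is the question whether $L(\beta)=1/(1-\beta),$ and it involves no gap. For $\gamma=1,$ Theorem~\ref{hard} strengthens his result. The problem remains NP-hard if the alternative is that, under every Markov policy, the distributions after two steps from any two initial states are within $\epsilon$ in total variation. Related problems were studied by Kiefer and Tang \cite{KT}, who proved NP-hardness of deciding whether two labelled MDPs can be driven to total variation distance one, and by Bhatnagar, Bogdanov, and Mossel \cite{BBM}, who proved hardness of estimating mixing times of succinctly described Markov chains.

Several ideas are borrowed. Lemma~\ref{convex} is a form of the known splitting of a randomized stationary policy into deterministic ones; see Feinberg and Rothblum \cite{FR}. Our reductions start from projection games and use the long code and its Fourier analysis \cite{BGS,Has}. A passage from a game to linear functionals, similar to Lemma~\ref{code}, was used for Bell inequalities by Palazuelos and Yin \cite{PY}. The approximation algorithms for two actions are applications of the result of Alon and Naor \cite{AN}. We add to these tools a transition law that replays the game at every step, and a cancellation, Lemma~\ref{gadget}, by which a two-action decision rule applied twice imitates a choice among arbitrarily many actions.

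\section{Definitions and Preliminary Results}\label{secp}

We mostly follow the notation of \cite{FH}, and $\N^+$ is the set of positive integers. A \textbf{transition law} consists of a state space $\X$ with $m\ge2$ states, nonempty finite action sets $A_x,$ $x\in\X,$ and transition probabilities $p(y|x,a).$ Together with real \textbf{rewards} $r(x,a),$ it defines an MDP. Let $\F$ be the set of \textbf{decision rules}, that is, of mappings $\phi$ with $\phi(x)\in A_x$ for all $x.$ A \textbf{Markov policy} is a sequence of decision rules. A \textbf{deterministic policy} uses one decision rule at all steps and is identified with it. Each $\phi\in\F$ defines a stochastic matrix $P(\phi)$ and a column vector of rewards $r(\phi).$

For a discount factor $\alpha\in[0,1),$ the \textbf{objective function} of $\phi$ is $v_\alpha^\phi:=[I-\alpha P(\phi)]^{-1}r(\phi),$ and the \textbf{value function} is $V_\alpha(x):=\max_{\phi\in\F}v_\alpha^\phi(x).$ The vector $V_\alpha$ is the unique solution of the optimality equation
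\begin{equation}\label{opt}
V_\alpha(x)=\max_{a\in A_x}\Big\{r(x,a)+\alpha\sum_{y\in\X}p(y|x,a)V_\alpha(y)\Big\},\qquad x\in\X,
\end{equation}
and there is an \textbf{optimal} $\phi\in\F,$ for which $v_\alpha^\phi=V_\alpha;$ see \cite[Chapter 6]{Put}. Let $Q_\alpha(\phi):=[I-\alpha P(\phi)]^{-1}P(\phi).$ According to \cite[Lemma 3.1]{FH},
\begin{equation}\label{der}
u_{n,\alpha}^\phi:=\frac{1}{n!}\frac{d^n}{d\alpha^n}v_\alpha^\phi=Q_\alpha^n(\phi)v_\alpha^\phi,\qquad n\in\N^+.
\end{equation}

For a column vector $\mathbf{u},$ let $\norm{\mathbf{u}}:=\max_x\abs{\mathbf{u}(x)},$ and let $\normo{\mathbf{u}}:=\max_x\mathbf{u}(x)-\min_x\mathbf{u}(x)$ be its \textbf{span seminorm}. For a row vector $\nu,$ let $\norm{\nu}_1:=\sum_x\abs{\nu(x)}.$ For a matrix $M,$ let $\norm{M}:=\max_x\norm{M(x,\cdot)}_1.$ The column vector of ones is denoted by $\mathbf{1}.$ If $\nu\mathbf{1}=0,$ then
\begin{equation}\label{dual}
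\max\{\nu\mathbf{u}:\normo{\mathbf{u}}\le1\}=\tfrac12\norm{\nu}_1.
\end{equation}
A square matrix $M$ with equal row sums acts on the space of vectors modulo constants, on which $\normo{\cdot}$ is a norm. By \eqref{dual}, the operator norm of this action is
\begin{equation}\label{coef}
\normo{M}:=\max\{\normo{M\mathbf{u}}:\normo{\mathbf{u}}\le1\}=\tfrac12\max_{x,y\in\X}\norm{M(x,\cdot)-M(y,\cdot)}_1.
\end{equation}
This is the classical ergodicity coefficient \cite{Sen}. The \textbf{Dobrushin coefficient} of the transition law is $\gamma:=\max_{\phi\in\F}\normo{P(\phi)}.$ In view of \eqref{coef}, it is computed by comparing the actions at pairs of distinct states. Let us define
\[\Lambda_n(\alpha):=\max_{\phi\in\F}\normo{Q_\alpha^n(\phi)},\qquad n\in\N^+,\ \alpha\in[0,1).\]
In particular, $\Lambda_1(0)=\gamma.$ The following lemma lists elementary properties of these numbers. The bound $\Lambda_n(\alpha)\le[\gamma/(1-\alpha\gamma)]^n$ contained in it is \cite[Lemma 2.5]{FH}.

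\begin{lem}\label{basic}
Let $n\in\N^+$ and $\alpha\in[0,1).$ Then
\begin{enumerate}[(a)]
\item $(1+\alpha\gamma)^{-n}\Lambda_n(0)\le\Lambda_n(\alpha)\le(1-\alpha\gamma)^{-n}\Lambda_n(0)\le\left(\frac{\gamma}{1-\alpha\gamma}\right)^n;$
\item if $c\in(0,1],$ and primes refer to the transition law $p'(y|x,a):=cp(y|x,a)+(1-c)/m,$ then $\Lambda_n'(\alpha)=c^n\Lambda_n(c\alpha),$ and $\normo{P'(\phi_1)\cdots P'(\phi_n)}=c^n\normo{P(\phi_1)\cdots P(\phi_n)}$ for all $\phi_1,\ldots,\phi_n\in\F.$
\end{enumerate}
\end{lem}
\begin{proof}
We have $\normo{I-\alpha P(\phi)}\le1+\alpha\gamma$ and $\normo{[I-\alpha P(\phi)]^{-1}}\le\sum_{t=0}^\infty(\alpha\gamma)^t=(1-\alpha\gamma)^{-1}.$ Since $Q_\alpha^n(\phi)=[I-\alpha P(\phi)]^{-n}P^n(\phi)$ and operator norms are submultiplicative, (a) holds. Modulo constants, $P'(\phi)$ acts as $cP(\phi),$ and hence $Q'_\alpha(\phi)$ acts as $cQ_{c\alpha}(\phi).$ This proves (b).
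\end{proof}

The following lemma expresses the matrix $Q_\beta$ of a randomized stationary policy through those of deterministic policies.

\begin{lem}\label{convex}
Let $\beta\in[0,1),$ and let $\bar P$ be a matrix such that, for each $x\in\X,$ the row $\bar P(x,\cdot)$ is a convex combination of the vectors $p(\cdot|x,a),$ $a\in A_x.$ Then $[I-\beta\bar P]^{-1}\bar P$ is a convex combination of the matrices $Q_\beta(\phi),$ $\phi\in\F.$
\end{lem}
\begin{proof}
See Appendix~\ref{ap1}.
\end{proof}

In all statements about computation, the input is a transition law given by the list of its probabilities, which are rational numbers. It is \textbf{NP-hard to distinguish} two cases if some polynomial-time algorithm maps satisfiable Boolean formulas to inputs of the first kind and unsatisfiable formulas to inputs of the second kind. A nonnegative quantity $\Phi$ can be \textbf{approximated within a factor} $K$ if some polynomial-time algorithm computes a rational number $\hat\Phi$ with $\Phi\le\hat\Phi\le K\Phi.$

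A \textbf{projection game} $\mathcal G$ consists of a finite simple bipartite graph with nonempty parts $U$ and $W,$ edge set $E\subset U\times W,$ and no isolated vertices, of a finite alphabet $\Sigma,$ and of mappings $\pi_{ij}:\Sigma\to\Sigma,$ $(i,j)\in E.$ Labelings $\ell:U\to\Sigma$ and $\ell':W\to\Sigma$ satisfy the edge $(i,j)$ if $\pi_{ij}(\ell(i))=\ell'(j).$ The \textbf{value} $\val(\mathcal G)$ is the largest fraction of edges satisfied by a pair of labelings. Games are often defined with separate alphabets $\Sigma_U$ and $\Sigma_W.$ Composing each $\pi_{ij}$ with a surjection $\Sigma\to\Sigma_U$ and an injection $\Sigma_W\to\Sigma$ gives a game with one alphabet and the same value. The following lemma states the two results from complexity theory that we use.

\begin{lem}\label{known}
(a) \textnormal{(The PCP theorem \cite{ALMSS,AS} and parallel repetition \cite{Raz}; see \cite[Theorem 1.2]{MZ})} For each $\delta\in(0,1)$ there is an alphabet $\Sigma$ such that, for projection games with this alphabet, it is NP-hard to distinguish $\val(\mathcal G)=1$ from $\val(\mathcal G)\le\delta.$\medskip\\
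(b) \textnormal{(Grothendieck's inequality and semidefinite programming \cite{AN})} Given rational row vectors $w_0,\ldots,w_k,$ the maximum of $\norm{\sigma_0w_0+\cdots+\sigma_kw_k}_1$ over $\sigma_0,\ldots,\sigma_k\in\{-1,1\}$ can be approximated within the factor $1.8.$
\end{lem}

For a projection game $\mathcal G,$ let $\Omega:=\{-1,1\}^\Sigma$ and $S:=W\times\Omega.$ We write $z_a$ for the coordinates of $z\in\Omega,$ and $\E_z$ for the average over $z\in\Omega.$ The functions $z\mapsto z_a,$ $a\in\Sigma,$ have mean zero and are orthonormal with respect to this average. Let $\mu(i):=\deg(i)/\abs{E},$ which is a probability distribution on $U.$ For $i\in U$ and $a\in\Sigma,$ let us define the row vectors $\rho_i$ and $h_{i,a},$ indexed by $S,$ as
\begin{equation}\label{rhoh}
\rho_i(j,z):=\frac{1}{\deg(i)\abs{\Omega}},\qquad h_{i,a}(j,z):=\frac{z_{\pi_{ij}(a)}}{\deg(i)\abs{\Omega}},\qquad\text{if }(i,j)\in E,
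\end{equation}
and $\rho_i(j,z)=h_{i,a}(j,z):=0$ otherwise. Observe that $\rho_i+h_{i,a}$ and $\rho_i-h_{i,a}$ are probability distributions on $S$ with disjoint supports. The following lemma relates these vectors to the value of the game.

\begin{lem}\label{code}
Let $\mathcal G$ be a projection game. Then
\begin{enumerate}[(a)]
\item $\norm{\sum_{i\in U}\mu(i)\sigma(i)h_{i,\ell(i)}}_1\le\sqrt{\val(\mathcal G)}$ for all $\ell:U\to\Sigma$ and $\sigma:U\to\{-1,1\};$
\item if $\val(\mathcal G)=1,$ then there are $\ell:U\to\Sigma$ and a column vector $F\in\{-1,1\}^S$ such that $\rho_iF=0$ and $h_{i,\ell(i)}F=1$ for all $i\in U.$
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{ap2}.
\end{proof}

\section{Best Constants for a Fixed Transition Law}\label{secbest}

In this section the transition law is fixed, and the rewards vary. The following theorem shows that the numbers $\Lambda_n$ are the best constants both for increments of value functions and for derivatives of objective functions. The discount factors $\alpha$ and $\beta$ in it may come in either order.

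\begin{thm}\label{exact}
Let $\alpha,\beta\in[0,1)$ and $n\in\N^+.$ Then
\begin{enumerate}[(a)]
\item for all rewards, $V_\beta-V_\alpha$ is a convex combination of the vectors $(\beta-\alpha)Q_\beta(\phi)V_\alpha,$ $\phi\in\F;$
\item $\normo{V_\beta-V_\alpha}\le\abs{\beta-\alpha}\Lambda_1(\beta)\normo{V_\alpha}$ for all rewards, and equality holds for some rewards with $\normo{V_\alpha}=1;$
\item $\lVert u_{n,\alpha}^\phi\rVert_*\le\Lambda_n(\alpha)\lVert v_\alpha^\phi\rVert_*$ for all rewards and all $\phi\in\F,$ and equality holds for some rewards and some $\phi\in\F$ with $\lVert v_\alpha^\phi\rVert_*=1.$
\end{enumerate}
\end{thm}
\begin{proof}
Let us prove (a). Let $\phi$ be optimal for $\alpha,$ let $\psi$ be optimal for $\beta,$ and let $\mathbf{w}:=\beta V_\beta-\alpha V_\alpha.$ By \eqref{opt}, $V_\alpha=r(\phi)+\alpha P(\phi)V_\alpha$ and $V_\beta\ge r(\phi)+\beta P(\phi)V_\beta.$ The same relations hold with $\psi$ in place of $\phi$ and with $\alpha$ and $\beta$ interchanged. By subtraction,
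\[P(\phi)\mathbf{w}\le V_\beta-V_\alpha\le P(\psi)\mathbf{w}\]
in each coordinate. Hence there is a matrix $\bar P,$ each row of which is a convex combination of the corresponding rows of $P(\phi)$ and $P(\psi),$ such that
\[V_\beta-V_\alpha=\bar P\mathbf{w}=\beta\bar P(V_\beta-V_\alpha)+(\beta-\alpha)\bar PV_\alpha.\]
Thus $V_\beta-V_\alpha=(\beta-\alpha)[I-\beta\bar P]^{-1}\bar PV_\alpha,$ and Lemma~\ref{convex} implies (a).

The inequality in (b) follows from (a). To attain it, choose $\phi\in\F$ and $\mathbf{u}$ with $\normo{\mathbf{u}}=1$ and $\normo{Q_\beta(\phi)\mathbf{u}}=\Lambda_1(\beta),$ and set $r(\phi):=[I-\alpha P(\phi)]\mathbf{u}.$ Then
\begin{equation}\label{attain}
v_\alpha^\phi=\mathbf{u},\qquad v_\beta^\phi=\mathbf{u}+(\beta-\alpha)Q_\beta(\phi)\mathbf{u}.
\end{equation}
For $a\ne\phi(x),$ set $r(x,a):=-2\max\{\lVert v_\alpha^\phi\rVert,\lVert v_\beta^\phi\rVert\}.$ Then $v_\alpha^\phi$ and $v_\beta^\phi$ solve the optimality equations for $\alpha$ and $\beta,$ respectively. So they are equal to $V_\alpha$ and $V_\beta,$ and equality holds in (b).

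The inequality in (c) follows from \eqref{der}. It is attained because, as in \eqref{attain}, $v_\alpha^\phi$ can be made equal to any vector.
\end{proof}

For $\beta\in(0,1),$ let the \textbf{relative Lipschitz constant} $L(\beta)$ of the transition law be the least number $L\ge0$ such that, for all rewards,
\begin{equation}\label{Ldef}
\normo{V_\theta-V_\alpha}\le L\abs{\theta-\alpha}\min\{\normo{V_\alpha},\normo{V_\theta}\}\qquad\forall\alpha,\theta\in[0,\beta].
\end{equation}
In these terms, \cite[Theorem 4.3(b)]{FH} is equivalent to the statement that $L(\beta)\le\gamma/(1-\beta\gamma)$ for all $\beta\in(0,1).$ The following corollary provides the exact value of $L(\beta).$

\begin{cor}\label{Lformula}
Let $\beta\in(0,1).$ Then $L(\beta)=\max_{\theta\in[0,\beta]}\Lambda_1(\theta).$ In particular, $\gamma\le L(\beta)\le\frac{\gamma}{1-\beta\gamma}.$
\end{cor}
\begin{proof}
The maximum exists because $\Lambda_1$ is continuous. It satisfies \eqref{Ldef} by Theorem~\ref{exact}(b), applied to the pairs $(\alpha,\theta)$ and $(\theta,\alpha).$ Conversely, for $\theta\in[0,\beta],$ choose $\alpha\in[0,\beta]\setminus\{\theta\}$ and rewards with $\normo{V_\alpha}=1$ and $\normo{V_\theta-V_\alpha}=\abs{\theta-\alpha}\Lambda_1(\theta).$ Then \eqref{Ldef} gives $L(\beta)\ge\Lambda_1(\theta).$ The two bounds follow from $\Lambda_1(0)=\gamma$ and from Lemma~\ref{basic}(a).
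\end{proof}

\section{Lower Bounds for Lipschitz Estimates of Value Functions}\label{seclip}

The following theorem is the main result of this paper. In its first case the bounds in terms of $\gamma$ are exact. In its second case the Lipschitz constant is almost as small as Corollary~\ref{Lformula} permits.

\begin{thm}\label{hard}
Let $c\in(0,1]$ be rational, and let $\epsilon\in(0,1).$ For transition laws with $\gamma=c,$ it is NP-hard to distinguish the following two cases:
\begin{enumerate}[(i)]
\item for all $\beta\in(0,1),$ $\alpha\in[0,1),$ and $n\in\N^+,$
\[L(\beta)=\frac{\gamma}{1-\beta\gamma},\qquad\Lambda_n(\alpha)=\left(\frac{\gamma}{1-\alpha\gamma}\right)^n;\]
\item for all $\beta\in(0,1),$ $\alpha\in[0,1),$ $n\in\N^+,$ and $\phi_1,\ldots,\phi_n\in\F,$
\[L(\beta)\le\frac{\gamma}{1-\epsilon},\qquad\Lambda_n(\alpha)\le\epsilon^{n-1}\left(\frac{\gamma}{1-\epsilon}\right)^n,\qquad\normo{P(\phi_1)\cdots P(\phi_n)}\le\epsilon^{n-1}\gamma^n.\]
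\end{enumerate}
This is true even if the number of actions at each state is bounded by a constant depending only on $\epsilon.$
\end{thm}
\begin{proof}
By Lemma~\ref{basic}(b) and Corollary~\ref{Lformula}, the passage from $p$ to $p'$ turns $\gamma=1$ into $\gamma=c$ and preserves each of the two cases. So it is sufficient to consider $c=1.$

Let $\mathcal G$ be a projection game from Lemma~\ref{known}(a) with $\delta=\epsilon^2.$ Let $\X:=S\times U,$ let $A_x:=\Sigma\times\{-1,1\}$ for all $x\in\X,$ and let
\begin{equation}\label{law}
p\big((s',i')\,\big|\,(s,i),(a,\sigma)\big):=\big[\rho_i(s')+\sigma h_{i,a}(s')\big]\mu(i').
\end{equation}
In words, the decision maker sees a vertex $i$ and selects a label $a$ and a sign $\sigma.$ The next state consists of a random neighbor $j$ of $i,$ a random $z\in\Omega$ with $z_{\pi_{ij}(a)}=\sigma,$ and an independent new vertex $i'.$ Since $\Sigma$ depends only on $\epsilon,$ this law is constructed in polynomial time. At two distinct states with the same component $i,$ the actions $(a,1)$ and $(a,-1)$ have disjoint sets of successors. Therefore, $\gamma=1.$

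Suppose that $\val(\mathcal G)=1.$ Take $\ell$ and $F$ from Lemma~\ref{code}(b), and define
\begin{equation}\label{honest}
\phi(s,i):=(\ell(i),F(s)),\qquad\mathbf{f}(s,i):=F(s).
\end{equation}
The vector $\mathbf{f}$ is not constant because $\rho_iF=0.$ In addition,
\[[P(\phi)\mathbf{f}](s,i)=\rho_iF+F(s)\,h_{i,\ell(i)}F=\mathbf{f}(s,i).\]
Hence $Q_\alpha^n(\phi)\mathbf{f}=(1-\alpha)^{-n}\mathbf{f},$ and $\Lambda_n(\alpha)\ge(1-\alpha)^{-n}.$ Together with Lemma~\ref{basic}(a) and Corollary~\ref{Lformula}, this implies (i).

Suppose that $\val(\mathcal G)\le\epsilon^2.$ For a row vector $\xi$ indexed by $S,$ let $\xi\otimes\mu$ be the row vector on $\X$ with entries $\xi(s)\mu(i).$ Note that $\norm{\xi\otimes\mu}_1=\norm{\xi}_1.$ Let $\mathcal H$ be the set of all vectors $\xi\otimes\mu$ with $\xi\mathbf{1}=0.$ Consider $\xi\otimes\mu\in\mathcal H$ and an arbitrary $\phi\in\F,$ written as $\phi(s,i)=(\ell_s(i),\sigma_s(i)).$ By \eqref{law}, $(\xi\otimes\mu)P(\phi)=\xi'\otimes\mu,$ where
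\[\xi'=\sum_{s\in S}\xi(s)\sum_{i\in U}\mu(i)\big[\rho_i+\sigma_s(i)h_{i,\ell_s(i)}\big]=\sum_{s\in S}\xi(s)\sum_{i\in U}\mu(i)\sigma_s(i)h_{i,\ell_s(i)},\]
and the second equality holds because $\xi\mathbf{1}=0.$ Thus $\xi'\mathbf{1}=0,$ and Lemma~\ref{code}(a), applied separately for each $s,$ gives $\norm{\xi'}_1\le\epsilon\norm{\xi}_1.$ So, multiplication by any $P(\phi)$ maps $\mathcal H$ into itself and contracts $\norm{\cdot}_1$ on it by the factor $\epsilon.$ The difference of any two distributions \eqref{law} belongs to $\mathcal H$ and has norm at most $2.$ Therefore, for all states $x,y,$ all actions $b\in A_x,$ $b'\in A_y,$ and all $\phi_2,\ldots,\phi_n\in\F,$
\begin{equation}\label{contract}
\norm{[p(\cdot|x,b)-p(\cdot|y,b')]P(\phi_2)\cdots P(\phi_n)}_1\le2\epsilon^{n-1}.
\end{equation}
Formulae \eqref{coef} and \eqref{contract} imply the last inequality in (ii). Consequently, for each $\phi\in\F,$
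\[\normo{Q_\alpha^n(\phi)}=\normo{\sum_{k=0}^\infty\binom{n+k-1}{k}\alpha^kP^{n+k}(\phi)}\le\sum_{k=0}^\infty\binom{n+k-1}{k}\alpha^k\epsilon^{n+k-1}=\frac{\epsilon^{n-1}}{(1-\alpha\epsilon)^n}.\]
This proves the second inequality in (ii), and the first one follows from it by Corollary~\ref{Lformula}.
\end{proof}

The following corollary shows that every efficiently computable Lipschitz multiplier is at least as large as the multiplier in \cite[Theorem 4.3(b)]{FH} for some transition laws on which the latter is almost as loose as it can be.

\begin{cor}\label{threshold}
Assume that $\mathrm{P}\ne\mathrm{NP}.$ Let $c\in(0,1]$ and $\beta\in(0,1)$ be rational, and consider transition laws with $\gamma=c.$
\begin{enumerate}[(a)]
\item If a polynomial-time algorithm computes, for each such law, a rational number $\hat L\ge L(\beta),$ then for each $\epsilon\in(0,1)$ there are infinitely many such laws with $\hat L\ge\frac{\gamma}{1-\beta\gamma}$ and $L(\beta)\le\frac{\gamma}{1-\epsilon};$
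\item $L(\beta)$ can be approximated within a factor $K$ if and only if $K\ge\frac{1}{1-\beta c}.$
\end{enumerate}
\end{cor}
\begin{proof}
The inequality $\hat L\ge c/(1-\beta c)$ holds for all laws in case (i) of Theorem~\ref{hard}. If it held for only finitely many laws in case (ii), then by checking this inequality and a fixed finite list of exceptions we would distinguish the two cases in polynomial time. This proves (a). By Corollary~\ref{Lformula}, the number $c/(1-\beta c)$ approximates $L(\beta)$ within the factor $1/(1-\beta c).$ By (a), every approximation factor is at least $(1-\epsilon)/(1-\beta c)$ for each $\epsilon\in(0,1).$ This proves (b).
\end{proof}

\begin{rem}\label{pair}
Theorem~\ref{hard} also applies to estimates for one pair $\alpha<\beta.$ By Theorem~\ref{exact}(b), the best multiplier of $\normo{V_\alpha}$ is then $(\beta-\alpha)\Lambda_1(\beta).$ The proof of Corollary~\ref{threshold} shows that $\Lambda_1(\beta)$ cannot be approximated within a factor smaller than $1/(1-\beta\gamma),$ unless $\mathrm{P}=\mathrm{NP},$ while Lemma~\ref{basic}(a) provides the factor $(1+\beta\gamma)/(1-\beta\gamma).$ The ratio $\normo{V_\beta}/\normo{V_\alpha}$ behaves similarly. For the laws constructed in case (i), the choice $\mathbf{u}=\mathbf{f}/2$ in \eqref{attain} makes this ratio equal to the upper bound $(1-\alpha\gamma)/(1-\beta\gamma)$ in \cite[Corollary 3.12(b)]{FH}. In case (ii) it never exceeds $1+(\beta-\alpha)\gamma/(1-\epsilon).$
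\end{rem}

The following theorem shows that a gap of order $1/(1-\beta)$ persists when each state has only two actions.

\begin{thm}\label{two}
There is an absolute constant $C$ such that, for transition laws with $\gamma=1$ and two actions at each state, it is NP-hard to distinguish the following two cases:
\begin{enumerate}[(i)]
\item $L(\beta)=\frac{1}{1-\beta}$ for all $\beta\in(0,1);$
\item $L(\beta)\le C$ for all $\beta\in(0,1).$
\end{enumerate}
\end{thm}
\begin{proof}
Consider the law \eqref{law} for $\epsilon=1/2.$ The size of its action set $\Sigma\times\{-1,1\}$ is an absolute constant. Fix an integer $k\ge2$ and a surjection $\kappa:\{0,1\}^k\to\Sigma\times\{-1,1\}.$ We define a new law in which an action is spelled out one bit at a time. Its states are the pairs $(x,\omega),$ where $x\in\X$ and $\omega$ is a binary word of length $\abs{\omega}<k,$ and its actions are $0$ and $1.$ If $\abs{\omega}<k-1,$ then the action $e$ leads from $(x,\omega)$ to $(x,\omega e).$ If $\abs{\omega}=k-1,$ then it leads to $(x',\emptyset)$ with probability $p(x'|x,\kappa(\omega e)).$ Distinct states $(x,\emptyset)$ have disjoint sets of successors, so the new law has $\gamma=1.$

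Suppose that $\val(\mathcal G)=1,$ and let $\phi$ and $\mathbf{f}$ be defined in \eqref{honest}. Since $P(\phi)\mathbf{f}=\mathbf{f}$ and $\mathbf{f}$ takes the values $\pm1,$ both level sets of $\mathbf{f}$ are closed under $\phi.$ For each $x\in\X,$ choose a word $\omega_x$ with $\kappa(\omega_x)=\phi(x),$ and let $\psi(x,\omega)$ be the letter of $\omega_x$ in position $\abs{\omega}+1.$ The two sets
\[\{(x,\omega):\mathbf{f}(x)=\sigma,\ \omega\text{ is a proper prefix of }\omega_x\},\qquad\sigma=\pm1,\]
are nonempty, disjoint, and closed under $\psi.$ Thus $Q_\beta(\psi)$ has two rows with disjoint supports. Its entries are nonnegative, and its row sums are $1/(1-\beta).$ So \eqref{coef} and Corollary~\ref{Lformula} imply (i).

Suppose that $\val(\mathcal G)\le1/4.$ Let $\psi$ be a deterministic policy for the new law, and let $P$ be its transition matrix. Starting from $(x,\emptyset),$ the policy $\psi$ spells a word of length $k;$ let $\phi(x)$ be the image of this word under $\kappa.$ For a state $y=(x,\omega),$ let $T_y:=2k-\abs{\omega}$ and $\nu_y:=P^{T_y}(y,\cdot).$ The distribution $\nu_y$ is concentrated on $\X\times\{\emptyset\},$ where it coincides with $p(\cdot|x,b)P(\phi)$ for some $b\in A_x.$ By \eqref{contract} with $n=2,$
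\begin{equation}\label{half}
\norm{\nu_y-\nu_{y'}}_1\le1\qquad\text{for all states }y,y'.
\end{equation}
Let $\theta\in[0,1),$ let all entries of $\mathbf{u}$ belong to $[0,1],$ and let $\mathbf{g}:=[I-\theta P]^{-1}\mathbf{u}.$ Since $\mathbf{g}(y)=\sum_{t<T_y}\theta^t[P^t\mathbf{u}](y)+\theta^{T_y}\nu_y\mathbf{g},$
\[\abs*{\mathbf{g}(y)-\nu_y\mathbf{g}}=\abs*{\sum_{t=0}^{T_y-1}\theta^t\Big([P^t\mathbf{u}](y)-(1-\theta)\nu_y\mathbf{g}\Big)}\le2k,\]
where the inequality holds because both terms in the parentheses belong to $[0,1].$ Together with \eqref{dual} and \eqref{half}, this gives $\normo{\mathbf{g}}\le4k+\frac12\normo{\mathbf{g}}.$ Therefore, $\normo{Q_\theta(\psi)\mathbf{u}}=\normo{P\mathbf{g}}\le\normo{\mathbf{g}}\le8k.$ By Corollary~\ref{Lformula}, (ii) holds with $C=8k.$
\end{proof}

The following theorem shows that, unless $\mathrm{P}=\mathrm{NP},$ one cannot replace the bound $L(\beta)\le\gamma/(1-\epsilon)$ in Theorem~\ref{hard} with $L(\beta)=\gamma,$ and one cannot take $C$ arbitrarily close to $1$ in Theorem~\ref{two}.

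\begin{thm}\label{limits}
Let $\beta\in(0,1).$ For transition laws with $\gamma=1,$ the case $L(\beta)=\frac{1}{1-\beta}$ can be distinguished in polynomial time
\begin{enumerate}[(a)]
\item from the case $L(\beta)=1;$
\item from the case $L(\beta)\le1+\beta/12,$ if each state has at most two actions.
\end{enumerate}
\end{thm}
\begin{proof}
Consider a quadruple $(x,a,y,b)$ such that $x\ne y$ and the distributions $p(\cdot|x,a)$ and $p(\cdot|y,b)$ have disjoint supports $\X_+$ and $\X_-.$ Let $\nu:=p(\cdot|x,a)-p(\cdot|y,b).$ Let $\F'$ be the set of $\phi\in\F$ with $\phi(x)=a$ and $\phi(y)=b$ under which there are no one-step transitions from $\X_+$ to $\X_-$ or from $\X_-$ to $\X_+.$ This set is a product of easily computed subsets of the action sets. Let $N$ be the maximum of $\frac12\norm{\nu P(\phi)}_1$ over all such quadruples and all $\phi\in\F',$ where the maximum over the empty set is $0.$

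If $\phi\in\F',$ then $\nu P(\phi)$ is nonnegative on $\X_+$ and nonpositive on $\X_-.$ Hence $\norm{\nu+\theta\nu P(\phi)}_1=2+\theta\norm{\nu P(\phi)}_1$ for $\theta\ge0.$ In addition, $\norm{\nu P^t(\phi)}_1\le\norm{\nu P(\phi)}_1$ for $t\ge2.$ The difference of the rows $x$ and $y$ of $Q_\theta(\phi)$ is $\sum_{t=0}^\infty\theta^t\nu P^t(\phi).$ Taking $\theta=\beta/3$ in Corollary~\ref{Lformula}, we obtain
\[L(\beta)\ge1+\left(\theta-\frac{\theta^2}{1-\theta}\right)N\ge1+\frac{\beta N}{6}.\]
So, $N=0$ in case (a), and $N\le1/2$ in case (b). On the other hand, let $L(\beta)=1/(1-\beta).$ Then $\Lambda_1(\beta)=1/(1-\beta)$ by Lemma~\ref{basic}(a) and Corollary~\ref{Lformula}. Thus, for some $\phi\in\F,$ two rows $x$ and $y$ of $Q_\beta(\phi)$ have disjoint supports. Since $\beta>0,$ no state is reachable under $\phi$ in one or more steps both from $x$ and from $y.$ The quadruple $(x,\phi(x),y,\phi(y))$ and the policy $\phi$ then give $N=1.$

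It remains to estimate $N.$ There are polynomially many quadruples, and
\begin{equation}\label{sep}
\nu P(\phi)=\sum_{x'\in\X}\nu(x')p(\cdot|x',\phi(x')).
\end{equation}
Each coordinate of \eqref{sep} is maximized and minimized over $\F'$ term by term. This decides whether $N=0$ and proves (a). If each state has at most two actions, then the vectors \eqref{sep}, $\phi\in\F',$ are exactly the sums $w_0\pm w_1\pm\cdots\pm w_m$ for explicit row vectors $w_0,\ldots,w_m.$ Allowing a sign at $w_0$ does not change the largest norm. By Lemma~\ref{known}(b), $N$ can be approximated within the factor $1.8,$ which distinguishes $N=1$ from $N\le1/2.$ This proves (b).
\end{proof}

\section{Lower Bounds for Estimates of Derivatives with Two Actions}\label{secder}

By Theorem~\ref{exact}(c), $\Lambda_n(\alpha)$ is the best constant, common to all deterministic policies, in the estimate of the $n$-th derivative of the objective function by the function itself given in \cite[Theorem 3.4(b)]{FH}. Let a rational $\alpha\in[0,1)$ be fixed, and let each state have two actions. By Lemma~\ref{basic}(a), $\Lambda_n(\alpha)$ and $\Lambda_n(0)$ differ by a bounded factor. The number $\Lambda_1(0)=\gamma$ is computed exactly. The number $\Lambda_2(0)$ can be approximated within the factor $1.8$ by Lemma~\ref{known}(b), because, once the actions at $x$ and $y$ are fixed, the difference of the rows $x$ and $y$ of $P^2(\phi)$ has the form \eqref{sep}. The following theorem shows that the situation changes at the third derivative.

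\begin{thm}\label{third}
Assume that $\mathrm{P}\ne\mathrm{NP}.$ Let $n\ge3,$ $\alpha\in[0,1),$ and $K\ge1.$ Then $\Lambda_n(\alpha)$ cannot be approximated within the factor $K,$ even for transition laws with two actions at each state.
\end{thm}

The construction in Theorem~\ref{two} does not help here. A large $K$ requires a large alphabet, whose letters cannot be spelled in $n$ steps. We use instead the fact that all factors of $P^n(\phi)$ depend on the same decision rule, so that paths visiting two states in opposite orders can cancel each other.

Let $\mathcal G$ be a projection game. For $t\in\Omega$ and $a\in\Sigma,$ let $t^a$ be obtained from $t$ by changing the sign of the coordinate $t_a.$ Let $Z:=U\times\Omega\times\Omega.$ We define the matrices $M\in\R^{Z\times Z}$ and $H\in\R^{Z\times S}$ by
\begin{equation}\label{MH}
M\big((i,z',t^a),(i,z,t)\big):=\frac{\mu(i)\,z'_az_at_a}{\abs{\Omega}^3},\qquad H\big((i,z,t),\cdot\big):=\sum_{b\in\Sigma}t_bh_{i,b},
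\end{equation}
where $i\in U,$ $a\in\Sigma,$ and $z,z',t\in\Omega,$ and all other entries of $M$ are $0.$ The matrix $M$ is well defined because the pair $(t^a,t)$ determines $a.$ Each row of $M$ has $\abs{\Sigma}\abs{\Omega}$ nonzero entries, and $\norm{h_{i,b}}_1=1.$ Therefore,
\begin{equation}\label{MHnorm}
\norm{M}\le1,\qquad\norm{H}\le\abs{\Sigma}\le\abs{Z}.
\end{equation}
For a column vector $\mathbf{d}\in\R^Z,$ let $\tau(\mathbf{d}):=\mathbf{d}^{\mathsf T}M\diag(\mathbf{d})H,$ which is a row vector indexed by $S.$ The following lemma shows that the signs $\mathbf{d},$ when used twice, act as a choice of one label for each vertex.

\begin{lem}\label{gadget}
Let $\mathcal G$ be a projection game. Then
\begin{enumerate}[(a)]
\item $\norm{\tau(\mathbf{d})}_1\le\sqrt{\val(\mathcal G)}$ for all $\mathbf{d}\in[-1,1]^Z;$
\item if $\val(\mathcal G)=1,$ then $\norm{\tau(\mathbf{d})}_1\ge1$ for some $\mathbf{d}\in\{-1,1\}^Z.$
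\end{enumerate}
\end{lem}
\begin{proof}
For $\mathbf{d}\in[-1,1]^Z,$ let $D_{i,a}(t):=\E_z[z_a\mathbf{d}(i,z,t)].$ By \eqref{MH},
\[\tau(\mathbf{d})=\sum_{i\in U}\mu(i)\sum_{a,b\in\Sigma}\E_t\big[D_{i,a}(t^a)D_{i,a}(t)\,t_at_b\big]h_{i,b}.\]
If $b\ne a,$ then the substitution $t\mapsto t^a$ changes the sign of the expression in the brackets, and so its average is $0.$ Therefore,
\begin{equation}\label{tau}
\tau(\mathbf{d})=\sum_{i\in U}\mu(i)\sum_{a\in\Sigma}\lambda_{i,a}h_{i,a},\qquad\text{where }\lambda_{i,a}:=\E_t\big[D_{i,a}(t^a)D_{i,a}(t)\big].
\end{equation}
For each $i\in U,$
\[\sum_{a\in\Sigma}\abs{\lambda_{i,a}}\le\E_t\sum_{a\in\Sigma}D_{i,a}(t)^2\le\E_t\E_z\,\mathbf{d}(i,z,t)^2\le1,\]
where the first inequality is by the Cauchy--Schwarz inequality, and the second one is by Bessel's inequality. Hence $\sum_a\lambda_{i,a}h_{i,a}$ is a convex combination of the vectors $\pm h_{i,a},$ $a\in\Sigma.$ Taking the product of these combinations over $i\in U,$ we see that $\tau(\mathbf{d})$ is a convex combination of vectors of the form $\sum_i\mu(i)\sigma(i)h_{i,\ell(i)}.$ Thus Lemma~\ref{code}(a) implies (a).

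To prove (b), take $\ell$ and $F$ from Lemma~\ref{code}(b), and let $\mathbf{d}(i,z,t):=z_{\ell(i)}.$ Then $\lambda_{i,a}=1$ if $a=\ell(i),$ and $\lambda_{i,a}=0$ otherwise. By \eqref{tau}, $\norm{\tau(\mathbf{d})}_1\ge\tau(\mathbf{d})F=1.$
\end{proof}

The following lemma realizes products of signed matrices by transition laws with two actions.

\begin{lem}\label{embed}
Let $n\in\N^+,$ let $Y$ be a nonempty finite set, and let $B\in[-1,1]^{Y\times Y}.$ For $\mathbf{d}\in\R^Y,$ let $G(\mathbf{d}):=B[\diag(\mathbf{d})B]^{n-1}.$ Consider the transition law with $\X:=Y\times\{-1,1\},$ $A_x:=\{-1,1\},$ and
\[p\big((y',\sigma')\,\big|\,(y,\sigma),a\big):=\frac{1+a\sigma'B(y,y')}{2\abs{Y}}.\]
Then
\[\max_{\mathbf{d}\in\{-1,1\}^Y}\norm{G(\mathbf{d})}\le\abs{Y}^n\Lambda_n(0)\le\max_{\mathbf{d}\in[-1,1]^Y}\norm{G(\mathbf{d})}.\]
\end{lem}
\begin{proof}
For $\mathbf{u}\in\R^{\X},$ let $\tilde{\mathbf{u}}(y):=\frac12[\mathbf{u}(y,1)-\mathbf{u}(y,-1)].$ For $\phi\in\F,$ let $\mathbf{d}(y):=\frac12[\phi(y,1)-\phi(y,-1)].$ Up to an additive constant, $[P(\phi)\mathbf{u}](y,\sigma)$ equals $\abs{Y}^{-1}\phi(y,\sigma)[B\tilde{\mathbf{u}}](y).$ In particular, replacing $\mathbf{u}$ with $P(\phi)\mathbf{u}$ replaces $\tilde{\mathbf{u}}$ with $\abs{Y}^{-1}\diag(\mathbf{d})B\tilde{\mathbf{u}}.$ By induction,
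\begin{equation}\label{power}
[P^n(\phi)\mathbf{u}](y,\sigma)=\mathrm{const}+\abs{Y}^{-n}\phi(y,\sigma)[G(\mathbf{d})\tilde{\mathbf{u}}](y).
\end{equation}
Since $\norm{\tilde{\mathbf{u}}}\le\frac12\normo{\mathbf{u}},$ this implies the upper bound. For the lower bound, let $\mathbf{d}\in\{-1,1\}^Y,$ and choose $\mathbf{g}\in\{-1,1\}^Y$ with $\norm{G(\mathbf{d})\mathbf{g}}=\norm{G(\mathbf{d})}.$ Set $\phi(y,\sigma):=\sigma\mathbf{d}(y)$ and $\mathbf{u}(y,\sigma):=\sigma\mathbf{g}(y).$ Then $\normo{\mathbf{u}}=2,$ and \eqref{power} gives $\normo{P^n(\phi)\mathbf{u}}=2\abs{Y}^{-n}\norm{G(\mathbf{d})}.$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{third}]
Fix rational numbers $\epsilon\in(0,1)$ and $\zeta$ such that
\begin{equation}\label{choice}
2\epsilon K(1-\alpha)^{-n}<\zeta<(1+\alpha)^{-n}.
\end{equation}
Let $\mathcal G$ be a projection game from Lemma~\ref{known}(a) with $\delta=\epsilon^2,$ and let $\eta:=\epsilon/(2\abs{Z}^2).$ Let $Y$ be the disjoint union of $\{3,4,\ldots,n\},$ $Z,$ and $S.$ We define $B\in\R^{Y\times Y}$ as follows. Let $B(k,k-1):=1$ for $4\le k\le n,$ and let $B(3,y):=1$ for $y\in Z.$ Let the $Z\times Z$ block of $B$ be $\eta^2M,$ and let its $Z\times S$ block be $\eta H.$ All other entries are $0.$ By \eqref{MHnorm}, $B\in[-1,1]^{Y\times Y}.$ The transition law defined by $B$ in Lemma~\ref{embed} is constructed in polynomial time.

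Let $\mathbf{d}\in[-1,1]^Y,$ and let $\mathbf{d}_Z$ be its restriction to $Z.$ The entries of $G(\mathbf{d})$ are sums over paths of length $n$ along nonzero entries of $B.$ A path from the index $n$ enters $Z$ after $n-2$ steps, makes one step within $Z,$ and makes its last step either to $S$ or to $Z.$ Therefore, the row $n$ of $G(\mathbf{d})$ consists of the two blocks
\[\eta^3\tau(\mathbf{d}_Z)\quad\text{on }S,\qquad\eta^4\mathbf{d}_Z^{\mathsf T}M\diag(\mathbf{d}_Z)M\quad\text{on }Z,\]
both multiplied by $\prod_{k=3}^{n-1}\mathbf{d}(k),$ where the empty product is $1.$ By \eqref{MHnorm}, the norm of the second block is at most $\eta^4\abs{Z}\le\epsilon\eta^3.$ The rows of $G(\mathbf{d})$ indexed by $S$ vanish. Every path of length $n$ from any of the remaining indices makes at least three steps starting in $Z,$ and all these steps except possibly the last one end in $Z.$ So it carries the factor $\eta$ to a power of at least $5.$ By \eqref{MHnorm}, each of the two blocks of such a row has norm at most $\eta^5\abs{Z}^2,$ and the whole row has norm at most $\epsilon\eta^3.$ Thus
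\[\eta^3\norm{\tau(\mathbf{d}_Z)}_1\prod_{k=3}^{n-1}\abs{\mathbf{d}(k)}\le\norm{G(\mathbf{d})}\le\eta^3\big(\norm{\tau(\mathbf{d}_Z)}_1+\epsilon\big).\]

Let $\Delta:=\eta^3\abs{Y}^{-n}.$ By Lemmas~\ref{gadget} and \ref{embed}, $\Lambda_n(0)\ge\Delta$ if $\val(\mathcal G)=1,$ and $\Lambda_n(0)\le2\epsilon\Delta$ if $\val(\mathcal G)\le\epsilon^2.$ In view of Lemma~\ref{basic}(a) and \eqref{choice}, $\Lambda_n(\alpha)>\zeta\Delta$ in the first case, and $K\Lambda_n(\alpha)<\zeta\Delta$ in the second case. Comparing an approximation of $\Lambda_n(\alpha)$ within the factor $K$ with $\zeta\Delta$ would distinguish these cases in polynomial time. By Lemma~\ref{known}(a), this contradicts $\mathrm{P}\ne\mathrm{NP}.$
\end{proof}

\section{Conclusion}

For a particular transition law, the seminorm Lipschitz estimate of Feinberg and He on $[0,\beta]$ can be loose by any factor up to $1/(1-\beta\gamma)$ and by no larger factor. Unless $\mathrm{P}=\mathrm{NP},$ no polynomial-time bound valid for all rewards has a smaller worst-case factor. Two questions remain open. The first is the exact approximation factor for $\Lambda_1(\beta),$ which Remark~\ref{pair} places between $1/(1-\beta\gamma)$ and $(1+\beta\gamma)/(1-\beta\gamma).$ The second is the exact approximation factor for $L(\beta)$ with two actions per state. For $\gamma=1,$ Theorem~\ref{two} determines its order as $\beta\to1,$ but not the constant.

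\appendix
\section{Proof of Lemma~\ref{convex}}\label{ap1}

Let $\bar P(x,\cdot)=\sum_{a\in A_x}t_x(a)p(\cdot|x,a),$ where each $t_x$ is a probability distribution on $A_x.$ The numbers $t_\phi:=\prod_{x\in\X}t_x(\phi(x))$ form a probability distribution on $\F.$ If a function $\Psi$ of a matrix is affine in each row separately, then expanding one row at a time gives $\Psi(\bar P)=\sum_{\phi\in\F}t_\phi\Psi(P(\phi)).$ For $\Psi(P)=P,$ this proves the lemma in the case $\beta=0.$

Let $\beta>0.$ The determinant of $I-\beta P$ and all its cofactors are affine in each row of $P.$ The number $\Delta_\phi:=\det[I-\beta P(\phi)]$ is positive, because $\det[I-\theta P(\phi)]$ equals $1$ at $\theta=0$ and does not vanish for $\theta\in[0,1).$ By Cramer's rule,
\[[I-\beta\bar P]^{-1}=\frac{\sum_{\phi\in\F}t_\phi\Delta_\phi[I-\beta P(\phi)]^{-1}}{\sum_{\phi\in\F}t_\phi\Delta_\phi},\]
which is a convex combination of the matrices $[I-\beta P(\phi)]^{-1}.$ It remains to subtract $I,$ to divide by $\beta,$ and to use the identity $[I-\beta P]^{-1}-I=\beta[I-\beta P]^{-1}P.$\qed

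\section{Proof of Lemma~\ref{code}}\label{ap2}

Let us prove (a). For $j\in W$ and $b\in\Sigma,$ let $N_{j,b}$ be the number of neighbors $i$ of $j$ with $\pi_{ij}(\ell(i))=b,$ and let $c_{j,b}$ be the sum of $\sigma(i)$ over these neighbors. Then $\abs{c_{j,b}}\le N_{j,b}$ and $\sum_bN_{j,b}=\deg(j).$ Let $N_j:=\max_bN_{j,b}.$ If each $j\in W$ receives a label at which this maximum is attained, then this labeling and $\ell$ satisfy $\sum_jN_j$ edges. Hence $\sum_jN_j\le\val(\mathcal G)\abs{E}.$

By \eqref{rhoh}, the entry of $\sum_i\mu(i)\sigma(i)h_{i,\ell(i)}$ at $(j,z)$ is $(\abs{E}\abs{\Omega})^{-1}\sum_bc_{j,b}z_b.$ Therefore,
\begin{align*}
\norm{\sum_{i\in U}\mu(i)\sigma(i)h_{i,\ell(i)}}_1&=\frac{1}{\abs{E}}\sum_{j\in W}\E_z\abs*{\sum_{b\in\Sigma}c_{j,b}z_b}\le\frac{1}{\abs{E}}\sum_{j\in W}\Big(\sum_{b\in\Sigma}c_{j,b}^2\Big)^{1/2}\le\frac{1}{\abs{E}}\sum_{j\in W}\sqrt{\deg(j)N_j}\\
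&\le\frac{1}{\abs{E}}\Big(\sum_{j\in W}\deg(j)\Big)^{1/2}\Big(\sum_{j\in W}N_j\Big)^{1/2}\le\sqrt{\val(\mathcal G)},
\end{align*}
where the first inequality follows from the Cauchy--Schwarz inequality and the orthonormality of the functions $z_b,$ and the third one is again the Cauchy--Schwarz inequality.

Let us prove (b). Let the labelings $\ell$ and $\ell'$ satisfy all edges, and let $F(j,z):=z_{\ell'(j)}.$ Then $\rho_iF=0$ because each function $z_b$ has mean zero. For $(i,j)\in E,$ we have $z_{\pi_{ij}(\ell(i))}F(j,z)=1$ for all $z\in\Omega.$ Thus $h_{i,\ell(i)}F=\rho_i\mathbf{1}=1.$\qed

\end{document}
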